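# A one-separation proof of the approximate optimality theorem for robust semi-infinite multi-objective convex symmetric cone optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Alzalg and Oulha gave a multiplier characterization of the approximate solutions of a robust semi-infinite multi-objective symmetric cone program. In their setting, the objectives are finite and convex, accuracy is measured by the sum of the objectives, and the robust characteristic cone is closed and convex. We prove this theorem by separating one point from one closed convex set in $\mathbb R^{m+1}$, where $m$ is the number of variables. The proof uses no Farkas lemma, conjugate function, subdifferential sum rule or duality theorem. It needs neither a Slater point nor compact or convex uncertainty sets. In the same setting, we lower the error in their approximate strong duality theorem from $2\epsilon$ to $\epsilon$, which is best possible.

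**Keywords** Robust symmetric cone optimization · Semi-infinite programming · Multi-objective programming · Approximate optimality conditions · Separation

**Mathematics Subject Classification** 90C25 · 90C29 · 90C34 · 90C46

## 1 Introduction

In robust optimization, a decision must satisfy the constraints for every admissible value of the data. Multiplier rules for approximate solutions of such problems build on the work of Strodiot, Nguyen and Heukemes [2] on convex programs. Jeyakumar and Li [3] studied robust semidefinite duality, and Goberna, Jeyakumar, Li and López [4] studied robust linear semi-infinite duality. Lee and Lee characterized approximate solutions of robust semidefinite [5] and semi-infinite [6] programs. Alzalg and Oulha [1] treated several objectives and infinitely many constraints over an arbitrary symmetric cone. Their approximate optimality theorem [1, Theorem 3.1] is the subject of this paper.

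The proofs of such theorems that we know have two stages. First, the $\epsilon$-subdifferential sum rule, or Fenchel duality, produces a linear inequality valid on the feasible set. Then a Farkas lemma represents this inequality by multipliers. In [1], as in [7, Proposition 2.1], the Farkas lemma itself rests on the calculus of epigraphs of conjugate functions.

We replace both stages by one separation. Each candidate system of multipliers has a stationarity residual and a total error, and we collect these pairs in a set $S$. The optimality conditions say that $(0,\epsilon)\in S$. If they fail, a hyperplane separating $(0,\epsilon)$ from $S$ gives an explicit feasible point that is better by more than $\epsilon$.

The ingredients have precedents. Up to an affine change of coordinates, $S$ is the sum of the epigraphs of the conjugates of the objectives, minus the characteristic cone. This follows from Jeyakumar's description of such epigraphs by $\epsilon$-subgradients [8]. Closedness of sums of this kind was used as a qualification condition by Burachik and Jeyakumar [9] and by Dinh, Goberna, López and Son [10], whose work is the closest to ours. Viewing a subgradient at one point as an approximate subgradient at another is the transportation formula of [11, Chapter XI]. Our contribution is the direct argument, which invokes none of these results.

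Let $\mathcal J$ be a Euclidean Jordan algebra with trace inner product $\bullet$. We write $a\succeq0$ when $a$ belongs to its cone of squares. Put $I:=\{0,1,\dots,m\}$. The problem is

$$
\text{(RSIMSP)}\quad
\begin{cases}
\min & \big(f_1(x),\dots,f_K(x)\big)\\
\text{s.t.} & a_0^{(t)}+\sum_{i=1}^m x_ia_i^{(t)}\succeq0\quad\text{for all } a_i^{(t)}\in\mathcal V_i^{(t)},\ i\in I,\ t\in T.
\end{cases}
$$

We denote its feasible set by $\mathcal F_{\mathcal P}$ and make one standing assumption.

**Assumption 1.1** The functions $f_k:\mathbb R^m\to\mathbb R$ are convex. The index set $T$ and the uncertainty sets $\mathcal V_i^{(t)}\subseteq\mathcal J$ are nonempty.

Put $f:=\sum_{k=1}^Kf_k$. For a scalar $\epsilon\ge0$, a point $\bar x\in\mathcal F_{\mathcal P}$ is an *$\epsilon$-solution* of RSIMSP if

$$f(x)\ge f(\bar x)-\epsilon\quad\text{for all }x\in\mathcal F_{\mathcal P}.$$

Two points about the statement in [1] should be made explicit.

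- The definition above is the one used in the proofs of [1, Lemma 3.2 and Theorem 3.1]. The introduction of [1] gives a componentwise definition, under which the equivalence is false (Example 5.1). Remark 3.1 gives the correct version for that notion.
- The constraint qualification is announced in the abstract of [1] and in the sentence preceding its Theorem 3.1, but it is not repeated in the statement. It is indispensable (Example 5.2), so we include it.

Section 2 describes the robust characteristic cone, and Sect. 3 proves the optimality theorem. Section 4 deduces the duality theorems. Section 5 contains examples.

## 2 The robust characteristic cone

For a convex function $g:\mathbb R^m\to\mathbb R$ and $\epsilon\ge0$, let

$$\partial_\epsilon g(x):=\{\xi\in\mathbb R^m: g(y)\ge g(x)+\langle\xi,y-x\rangle-\epsilon\ \text{ for all }y\in\mathbb R^m\},$$

and let $\partial g:=\partial_0g$. We use three textbook facts.

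- **(F1)** The cone of squares is self-dual: $a\succeq0$ if and only if $z\bullet a\ge0$ for all $z\succeq0$ [12, Theorem III.2.1].
- **(F2)** A convex function $g:\mathbb R^m\to\mathbb R$ has a subgradient at every point [13, Theorem 23.4].
- **(F3)** If $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $p\notin C$, then some $w$ satisfies $\inf_{q\in C}\langle w,q-p\rangle>0$ [13, Corollary 11.4.2].

A pair $(a,z)$ is *admissible* if it consists of data $a_i^{(t)}\in\mathcal V_i^{(t)}$ and multipliers $z^{(t)}\succeq0$, for $i\in I$ and $t\in T$, with only finitely many $z^{(t)}$ nonzero. It defines the affine function

$$L_{a,z}(x):=\sum_{t\in T}z^{(t)}\bullet\Big(a_0^{(t)}+\sum_{i=1}^mx_ia_i^{(t)}\Big),\qquad
\nabla L_{a,z}=\sum_{t\in T}\big(z^{(t)}\bullet a_1^{(t)},\dots,z^{(t)}\bullet a_m^{(t)}\big).$$

The robust characteristic cone of [1] consists of the vectors $(\nabla L_{a,z},-L_{a,z}(0)-r)$ with $(a,z)$ admissible and $r\ge0$. We identify $(u,\alpha)\in\mathbb R^{m+1}$ with the affine function $x\mapsto\langle u,x\rangle-\alpha$. The cone then becomes

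$$\mathcal D=\{L_{a,z}+r:\ (a,z)\text{ admissible},\ r\ge0\}.$$

The *robust characteristic cone constraint qualification* requires $\mathcal D$ to be closed and convex. Whether or not it holds, we have

$$
\inf_{h\in\mathcal D}h(x)=\begin{cases}0,&x\in\mathcal F_{\mathcal P},\\-\infty,&x\notin\mathcal F_{\mathcal P}.\end{cases}\tag{1}
$$

Indeed, $0\in\mathcal D$, and by (F1) every $h\in\mathcal D$ is nonnegative on $\mathcal F_{\mathcal P}$. If $x$ violates a constraint, then (F1) gives an admissible pair, with one nonzero multiplier, such that $L_{a,z}(x)<0$. Scaling this multiplier drives the value to $-\infty$.

## 3 $\epsilon$-Optimality theorem

Fix $\bar x\in\mathcal F_{\mathcal P}$ and define

$$
S:=\Big\{\Big(\nabla h-\sum_{k=1}^K\xi_k,\ \ h(\bar x)+\sum_{k=1}^K\epsilon_k\Big):\ h\in\mathcal D,\ \epsilon_k\ge0,\ \xi_k\in\partial_{\epsilon_k}f_k(\bar x)\Big\}\subseteq\mathbb R^m\times\mathbb R.
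$$

This set is nonempty by (F2). If $(v,\eta)\in S$, then $\eta\ge0$ by (1). Moreover, $(v,\eta')\in S$ for every $\eta'\ge\eta$, because $\epsilon_1$ can be increased. We need two further properties of $S$.

**Lemma 3.1** *For every $x\in\mathbb R^m$,*

$$
\inf_{(v,\eta)\in S}\big(\eta+\langle v,x-\bar x\rangle\big)=\begin{cases}f(\bar x)-f(x),&x\in\mathcal F_{\mathcal P},\\-\infty,&x\notin\mathcal F_{\mathcal P}.\end{cases}
$$

*Proof* The quantity to be minimized equals

$$h(x)+\sum_{k=1}^K\big(\epsilon_k-\langle\xi_k,x-\bar x\rangle\big),$$

and its $K+1$ terms vary independently. The infimum of $h(x)$ is given by (1). The $k$th term of the sum is at least $f_k(\bar x)-f_k(x)$, by the definition of $\partial_{\epsilon_k}f_k(\bar x)$. Equality holds for

$$\xi_k\in\partial f_k(x),\qquad\epsilon_k:=f_k(\bar x)-f_k(x)+\langle\xi_k,x-\bar x\rangle.$$

This choice is allowed, since

$$f_k(y)\ge f_k(x)+\langle\xi_k,y-x\rangle=f_k(\bar x)+\langle\xi_k,y-\bar x\rangle-\epsilon_k\quad\text{for all }y,$$

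and taking $y=\bar x$ shows that $\epsilon_k\ge0$. $\square$

**Lemma 3.2** *If $\mathcal D$ is closed and convex, then so is $S$.*

*Proof* Each set $G_k:=\{(\xi_k,\epsilon_k):\epsilon_k\ge0,\ \xi_k\in\partial_{\epsilon_k}f_k(\bar x)\}$ is an intersection of closed half-spaces. Hence $S$, a linear image of $\mathcal D\times G_1\times\dots\times G_K$, is convex.

Let $(v^n,\eta^n)\in S$ converge to $(v,\eta)$, and let $h^n,\xi_k^n,\epsilon_k^n$ represent $(v^n,\eta^n)$. Since $h^n(\bar x)\ge0$, we have $0\le\epsilon_k^n\le\eta^n$, so the $\epsilon_k^n$ are bounded. The $\xi_k^n$ are bounded too, because for each coordinate vector $e_i$,

$$\pm\langle\xi_k^n,e_i\rangle\le f_k(\bar x\pm e_i)-f_k(\bar x)+\epsilon_k^n.$$

Pass to a subsequence along which $(\xi_k^n,\epsilon_k^n)$ converges in $G_k$ for every $k$. Then $\nabla h^n=v^n+\sum_k\xi_k^n$ and $h^n(\bar x)=\eta^n-\sum_k\epsilon_k^n$ converge. Thus $h^n$ converges, and its limit lies in $\mathcal D$. These limits represent $(v,\eta)$ as a point of $S$. $\square$

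We can now prove [1, Theorem 3.1]. The numbers $\delta_t$ below are called $\epsilon_t$ there.

**Theorem 3.1** (Approximate optimality theorem) *Let Assumption 1.1 hold, let $\mathcal D$ be closed and convex, and let $\bar x\in\mathcal F_{\mathcal P}$ and $\epsilon\ge0$. Then $\bar x$ is an $\epsilon$-solution of RSIMSP if and only if there are an admissible pair $(\bar a,\bar z)$, a finitely supported family $\delta_t\ge0$ $(t\in T)$, and $\epsilon_k\ge0$, $\xi_k\in\partial_{\epsilon_k}f_k(\bar x)$ $(k=1,\dots,K)$ such that*

$$
\sum_{k=1}^K\epsilon_k+\sum_{t\in T}\delta_t=\epsilon,\qquad
\sum_{k=1}^K\xi_k=\nabla L_{\bar a,\bar z},\qquad
\sum_{t\in T}\delta_t\ge L_{\bar a,\bar z}(\bar x)\ge0.\tag{2}
$$

*Proof* The conditions (2) can be met exactly when $(0,\epsilon)\in S$. Given (2), take $h=L_{\bar a,\bar z}+r$ with $r=\sum_t\delta_t-L_{\bar a,\bar z}(\bar x)$. Conversely, given a representation of $(0,\epsilon)$ with $h=L_{\bar a,\bar z}+r$, set one $\delta_t$ equal to $h(\bar x)$ and the others equal to $0$.

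If $(0,\epsilon)\in S$, Lemma 3.1 gives $\epsilon\ge f(\bar x)-f(x)$ for all $x\in\mathcal F_{\mathcal P}$. Hence $\bar x$ is an $\epsilon$-solution.

Suppose that $(0,\epsilon)\notin S$. By Lemma 3.2 and (F3), after rescaling, some $(d,s)\in\mathbb R^m\times\mathbb R$ satisfies

$$\langle v,d\rangle+s(\eta-\epsilon)\ge\epsilon+1\quad\text{for all }(v,\eta)\in S.$$

Since $\eta$ can be increased without bound, $s\ge0$. Add the inequality $\eta-\epsilon\ge-\epsilon$ and divide by $s+1$. With $x:=\bar x+d/(s+1)$, this gives

$$\eta+\langle v,x-\bar x\rangle\ge\epsilon+\frac1{s+1}\quad\text{for all }(v,\eta)\in S.$$

By Lemma 3.1, $x$ is feasible and $f(\bar x)-f(x)>\epsilon$. Hence $\bar x$ is not an $\epsilon$-solution. $\square$

**Remark 3.1** The componentwise notion in [1] asks that $f_k(x)\ge f_k(\bar x)-\rho_k$ for all $x\in\mathcal F_{\mathcal P}$ and all $k$, with given $\rho_k\ge0$. When $\mathcal D$ is closed and convex, it is characterized by applying Theorem 3.1 to each single objective $f_k$ with tolerance $\rho_k$. Summing over $k$ shows that it then also implies (2) with $\epsilon=\sum_k\rho_k$.

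**Remark 3.2** The equivalence between $\epsilon$-optimality and $(0,\epsilon)\in S$ uses only that $\mathcal D$ is closed and convex and satisfies (1). The closed convex hull $\operatorname{cl}\operatorname{co}\mathcal D$ always has these properties. Substituting it for $\mathcal D$ therefore proves the qualification-free characterization [1, Lemma 3.2]. The proof is also unchanged if admissibility only requires the series $\sum_tz^{(t)}\bullet a_i^{(t)}$ to converge absolutely, with $\mathcal D$ defined accordingly.

**Remark 3.3** No weaker condition on the constraints gives the theorem for all objectives and tolerances; compare [7, Theorem 2.1]. To see this, let $h\in\operatorname{cl}\operatorname{co}\mathcal D$, and take $K=1$, $f_1=h$ and $\epsilon=h(\bar x)$. Since $h\ge0$ on $\mathcal F_{\mathcal P}$, the point $\bar x$ is an $\epsilon$-solution. The only approximate subgradient of $h$ is $\nabla h$. So (2) forces $\nabla L_{\bar a,\bar z}=\nabla h$ and $L_{\bar a,\bar z}(\bar x)\le h(\bar x)$, which gives $h\in\mathcal D$.

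## 4 $\epsilon$-Duality theorems

For fixed $\epsilon\ge0$, the Wolfe-type dual of [1] is

$$
\text{(RSIMSD)}\quad
\begin{cases}
\max&\big(f_1(y)-L_{a,z}(y),\dots,f_K(y)-L_{a,z}(y)\big)\\
\text{s.t.}&\nabla L_{a,z}\in\sum_{k=1}^K\partial_{\epsilon_k}f_k(y),\quad(a,z)\text{ admissible},\\
&\epsilon_k\ge0,\quad\sum_{k=1}^K\epsilon_k\le\epsilon.
\end{cases}
$$

As in [1], dual points are compared through $W(y,a,z):=f(y)-L_{a,z}(y)$. A dual feasible point is a *$\rho$-solution* if its value of $W$ is within $\rho$ of the supremum of $W$ over the dual feasible set. The first result is [1, Theorem 4.1], with its usual proof.

**Theorem 4.1** (Approximate weak duality theorem) *If $x\in\mathcal F_{\mathcal P}$ and $(y,a,z)$ is feasible for RSIMSD, then $f(x)\ge W(y,a,z)-\epsilon$.*

*Proof* Sum the $\epsilon_k$-subgradient inequalities at $y$ to get

$$f(x)\ge f(y)+\langle\nabla L_{a,z},x-y\rangle-\epsilon=W(y,a,z)+L_{a,z}(x)-\epsilon.$$

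By (1), $L_{a,z}(x)\ge0$. $\square$

The next result is [1, Theorem 4.2] with $\epsilon$ in place of $2\epsilon$. The gain comes from applying Theorem 3.1 at the true optimality gap of $\bar x$.

**Theorem 4.2** (Approximate strong duality theorem) *Let Assumption 1.1 hold and let $\mathcal D$ be closed and convex. If $\bar x$ is an $\epsilon$-solution of RSIMSP, then there is an admissible pair $(\bar a,\bar z)$ such that $(\bar x,\bar a,\bar z)$ is an $\epsilon$-solution of RSIMSD.*

*Proof* Put $\mu:=\inf_{\mathcal F_{\mathcal P}}f$ and $\epsilon':=f(\bar x)-\mu\in[0,\epsilon]$. Then $\bar x$ is an $\epsilon'$-solution, so Theorem 3.1 gives (2) with $\epsilon'$ in place of $\epsilon$. Thus $(\bar x,\bar a,\bar z)$ is feasible for RSIMSD, and

$$W(\bar x,\bar a,\bar z)\ge f(\bar x)-\epsilon'=\mu.$$

By Theorem 4.1, $W\le\mu+\epsilon$ on the whole dual feasible set. $\square$

## 5 Illustrative examples

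Here we normalize $\bullet$ to be the dot product, which only rescales the multipliers.

**Example 5.1** (A second-order cone program) Let $T=[0,1]$, $f_1(x)=2x_1$ and $f_2(x)=-x_1$. Require that

$$(w,\,tx_1,\,tx_2)\in\Big\{(y_0,y_1,y_2):y_0\ge\sqrt{y_1^2+y_2^2}\Big\}\quad\text{for all }w\in[1,2],\ t\in T.$$

The feasible set is the unit disc, and $\mathcal D=\{x\mapsto\beta+\langle u,x\rangle:\beta\ge\|u\|\}$. One inclusion follows from (1). For the other, use only $t=1$, with $w=1$ and $z^{(1)}=(\beta,u)$. Hence $\mathcal D$ is closed and convex.

The $\epsilon$-solutions are the points of the disc with $1+\bar x_1\le\epsilon$. They satisfy (2) with $L_{\bar a,\bar z}(x)=1+x_1$, $\epsilon_1=\epsilon_2=0$ and $\sum_t\delta_t=\epsilon$.

Now take $\epsilon=0$. The point $(-1,0)$ satisfies (2) but does not minimize $f_2$. The origin is Pareto optimal but does not satisfy (2). So (2) characterizes neither componentwise optimality nor Pareto optimality.

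**Example 5.2** (The constraint qualification is needed) Let $\mathcal J=\mathbb R$ and $T=\{1,2,\dots\}$. Minimize $f_1(x)=x$ subject to $1/t+x\ge0$ for all $t\in T$. The uncertainty sets are singletons, $\mathcal F_{\mathcal P}=[0,\infty)$, and $x=1$ satisfies every constraint strictly.

The point $\bar x=0$ is optimal. However, (2) with $\epsilon=0$ requires $\sum_t\bar z^{(t)}=1$ and $\sum_t\bar z^{(t)}/t=0$, which is impossible. Here $\mathcal D$ contains every function $x+1/t$ but not their limit $x$. Thus, for infinite $T$, the Slater condition does not imply that $\mathcal D$ is closed, contrary to [1, Lemma 2.3].

**Example 5.3** (Theorem 4.2 is sharp) Let $\mathcal J=\mathbb R$, and minimize $f_1(x)=|x|$ subject to the single constraint $1+0\cdot x\ge0$. The cone $\mathcal D$ consists of the nonnegative constants, so it is closed and convex. The point $\bar x=0$ is an $\epsilon$-solution, and $W(0,a,z)=-z\le0$ for every admissible pair.

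Since $0\in\partial_\epsilon f_1(\epsilon)$, the point with $y=\epsilon$ and $z=0$ is dual feasible, and it has $W=\epsilon$. Hence no $(\bar x,\bar a,\bar z)$ is a $\rho$-solution of RSIMSD with $\rho<\epsilon$.
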